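# Unequal Stepsizes Accelerate Asynchronous Optimization over Random Networks: Sharp Speedup Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the consensus-based gradient method in which randomly activated agents average their estimates and take gradient steps with individual constant stepsizes. Existing error bounds treat the ratio ρ between the largest and the smallest expected stepsize as a cost. We ask how much speed this mismatch can buy, and we determine the answer up to absolute constants for smooth strongly convex functions with condition number κ. The best speedup over gradient descent is of order min{ρ, √κ}, and a network with a symmetric expected weight matrix attains it. Thus the method reaches Nesterov's rate with nonnegative weights, constant stepsizes and no momentum term. If all agents update at all times, the best speedup drops to min{√ρ, √κ}. If the expected weight matrix is also symmetric, the speedup is bounded. The accelerated bound extends to distinct objectives with noisy gradients, and it yields an accelerated form of the Finito/MISO iteration.**

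***Index Terms*— convex optimization, asynchronous algorithms, random consensus, uncoordinated stepsizes, acceleration.**

## I. Introduction

A basic way for a network of agents to minimize a sum of functions is to alternate local averaging with local gradient steps. Touri, Nedić and Sundhar Ram [21] analyzed an asynchronous version of this method, in which agent $i$ updates with probability $\gamma_i$ and uses its own constant stepsize $\alpha_i$. Their error bounds deteriorate with the *mismatch*

$$\rho=\frac{\max_i\gamma_i\alpha_i}{\min_i\gamma_i\alpha_i}.$$

Similar penalties appear in later work on broadcast and gossip methods [11], [16], and on gradient tracking with uncoordinated stepsizes [17]. These results suggest that agents should equalize their expected stepsizes whenever they can.

In this paper, we ask *whether mismatch can make the method faster, and by how much*. We measure the mean square convergence rate per iteration in units of $1/\kappa$, the order of the rate of gradient descent. We optimize it over all networks and stepsizes with mismatch at most $\rho$. Up to absolute constants, the optimum is as follows (Theorem 1).

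| | Any expected weight matrix | Symmetric expected weight matrix |
|---|---|---|
| Agents update at random times | $\min\{\rho,\sqrt\kappa\}$ | $\min\{\rho,\sqrt\kappa\}$ |
| All agents update at all times | $\min\{\sqrt\rho,\sqrt\kappa\}$ | $1$ |

An optimal network is simple to describe. Half of the agents wake up $\rho$ times less often than the others and take steps that are $\rho^2$ times longer. A waking agent averages all the estimates, weighting each by the activity of its owner.

The iteration on this network is closely related to Finito/MISO [8], [13] and to the distributed averaging method of Mishchenko, Iutzeler and Malick [14]. We take from [14] the shifted fixed points used in Section III, and the observation that weights proportional to $1/\alpha_i$ give the exact minimizer. The guarantees for these methods are not accelerated. The bound in [14] requires order $\kappa\log(1/\varepsilon)$ epochs. In the worst case, the minibatch bound in [19] requires order $\kappa\log(1/\varepsilon)$ iterations at every batch size. We obtain $\sqrt\kappa+\kappa/\sqrt m$ in place of $\kappa$ with $m$ agents. Accelerated finite-sum methods such as [1] have better guarantees when $m<\kappa$, but they use explicit momentum.

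Our work is also related to acceleration by stepsizes that vary in time. The silver schedule [3] has complexity about $\kappa^{0.786}\log(1/\varepsilon)$, and no predetermined schedule has a better exponent [10], [12]. Stepsizes that vary across agents turn out to reach the optimal exponent $1/2$. A gain from local stepsizes is reported in [7], but it comes from differences among the local smoothness constants. The gain studied here is present even when all objectives coincide.

Several ideas behind our analysis come from earlier work. The mean dynamics of asynchronous methods is known to contain a momentum term [15]. Nesterov's method [18] can be viewed as a coupling of a short and a long gradient step [2], [6], and our synchronous network is an implementation of this view. Our Lyapunov function is modeled on those for inertial dynamics with Hessian-driven damping [4]. Our limits on the speedup use the polynomial approach to stationary methods, as in [5].

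The contribution has three parts. First, we prove an *accelerated error bound under independent random activations*, for distinct nonquadratic objectives with stochastic gradient errors. Second, we find the *sharp trade-off between mismatch and speed*, which shows in particular that equalized stepsizes never accelerate. Third, we *separate asynchronous from synchronous operation*.

Section II describes the model and the two-speed network. Section III collects basic relations, and Section IV estimates the disagreement caused by outdated iterates. Section V establishes the error bounds, Section VI determines the optimal speedup, and Section VII concludes.

**Notation.** We write $\|x\|$ for the Euclidean norm, $\mathbb 1$ for the all-ones vector, and $\operatorname{spr}(M)$ for the spectral radius of $M$. A nonnegative matrix is stochastic if its rows sum to 1, and doubly stochastic if its columns do as well. A function is $L$-smooth if its gradient is $L$-Lipschitz. The indicator of an event $E$ is $\chi_E$. Logarithms are natural.

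## II. Problem, Algorithm and Assumptions

The agents form the set $V=\{1,\dots,m\}$ with $m\ge2$, and agent $i$ knows a function $f_i:\mathbb R^n\to\mathbb R$. The problem is to minimize $\sum_i f_i(x)$ over $x\in\mathbb R^n$. We denote its solution by $x^*$.

### A. Algorithm

Let $W_k$ be the random weight matrix at time $k$. The set of agents that receive information at that time is

$$U_k=\{i\in V\mid [W_k]_{ij}>0\text{ for some }j\ne i\}.$$

Starting from deterministic points $x_{i,0}$, the unconstrained form of the algorithm of [21] is

$$v_{i,k}=\sum_{j=1}^m[W_k]_{ij}\,x_{j,k-1},\qquad x_{i,k}=v_{i,k}-\alpha_i\big(\nabla f_i(v_{i,k})+\epsilon_{i,k}\big)\chi_{\{i\in U_k\}},\tag{1}$$

where $\epsilon_{i,k}$ is a gradient error. We let $\gamma_i$ be the probability that $i\in U_k$, and $\mathscr F_k$ the history up to time $k$.

### B. Assumptions

*Assumption 1:* Each $f_i$ is $L$-smooth and $\sigma$-strongly convex, and $\kappa=L/\sigma\ge16$.

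*Assumption 2:* The matrices $W_k$ are i.i.d. and stochastic, have positive diagonals, and are independent of $\mathscr F_{k-1}$. The matrix $\bar W=\mathsf E[W_k]$ is doubly stochastic and irreducible. The stepsizes satisfy $0<2\alpha_i\sigma<1$.

*Assumption 3:* Given $\mathscr F_{k-1}$ and $W_k$, the errors $\epsilon_{i,k}$, $i\in U_k$, have mean zero, are pairwise uncorrelated, and have second moments at most $\nu^2$.

Assumption 2 consists of the network and stepsize conditions of [21], except that we allow one-way links. Among our constructions, only that of Section V-B uses such links.

A *design* is a choice of $m$, of the law of $W_k$, and of the stepsizes, satisfying Assumption 2. It may depend on $\sigma$ and $L$. It is *synchronous* if $\gamma_i=1$ for all $i$, and *symmetric* if $\bar W=\bar W^T$.

When the $f_i$ differ, mismatch can also shift the limit of the method. To separate speed from this effect, we define speed on identical objectives. A design *attains speedup* $S>0$ if

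$$\sum_{i=1}^m\mathsf E\big[\|x_{i,k}-x^*\|^2\big]=O\big(e^{-Sk/\kappa}\big)\qquad\text{as }k\to\infty\tag{2}$$

in every dimension and from every initial point, whenever $\nu=0$ and $f_1=\dots=f_m$ satisfy Assumption 1. On this scale, gradient descent has speedup of order 1 and Nesterov's method has speedup of order $\sqrt\kappa$.

### C. The Two-Speed Network

Fix $\rho\in[1,\sqrt\kappa]$, and let $\alpha=1/(4L)$ and $K=2^{14}$. Divide $V$ into a fast group $V_1$ and a slow group $V_2$, with sizes

$$m_1\ge K\rho,\qquad m_2\ge K\rho^2.\tag{3}$$

The agents have the following parameters.

| | Probability $\gamma_i$ | Stepsize $\alpha_i$ | Weight $p_i$ |
|---|---|---|---|
| $i\in V_1$ | $1/4$ | $\alpha$ | $\rho/((\rho+1)m_1)$ |
| $i\in V_2$ | $1/(4\rho)$ | $\rho^2\alpha$ | $1/((\rho+1)m_2)$ |

At each time, agent $i$ wakes up with probability $\gamma_i$, independently of the other agents and of the past. Its row of $W_k$ is $(p_1,\dots,p_m)$ if it wakes up, and the $i$th row of the identity otherwise. Hence all waking agents compute their gradients at the same point,

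$$v_k=\sum_{j=1}^m p_j\,x_{j,k-1}.$$

The mismatch equals $\rho$, and $2\alpha_i\sigma\le1/2$. If $m_1=m_2$, then $p_j$ is proportional to $\gamma_j$. In that case the off-diagonal entries $\bar W_{ij}=\gamma_ip_j$ are symmetric, so the network is a symmetric design.

Let $F_1$ and $F_2$ be the averages of the $f_i$ over $V_1$ and $V_2$, and define

$$F=\frac{F_1+\rho F_2}{1+\rho},\qquad x^\circ=\arg\min F,\qquad x_i^\circ=x^\circ-\alpha_i\nabla f_i(x^\circ).$$

We have $x^\circ=x^*$ when the objectives coincide. The same is true for arbitrary objectives when $m_2=\rho m_1$.

## III. Preliminaries

We often use the following property of a convex $\ell$-smooth function $h$ (see [18], Theorem 2.1.5):

$$\|\nabla h(x)-\nabla h(y)\|^2\le\ell\,(\nabla h(x)-\nabla h(y))^T(x-y).\tag{4}$$

It implies that $x\mapsto x-a\nabla h(x)$ is nonexpansive for $0\le a\le 2/\ell$.

The first lemma extrapolates a spectral bound from the interval $[\sigma,L]$ to negative arguments. For $t\ge0$, define $\omega(t)>1$ by

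$$\cosh\log\omega(t)=1+\frac{2(\sigma+t)}{L-\sigma}.\tag{5}$$

*Lemma 1:* Let $M(\lambda)$ be an $m\times m$ matrix that is affine in $\lambda$. If $\operatorname{spr}(M(\lambda))\le q$ for all $\lambda\in[\sigma,L]$, then $\operatorname{spr}(M(-t))\le q\,\omega(t)$ for all $t\ge0$.

*Proof:* The polynomial $\operatorname{tr}M(\lambda)^k$ has degree at most $k$, and its modulus is at most $mq^k$ on $[\sigma,L]$. A polynomial of degree at most $k$ that is bounded by 1 on $[-1,1]$ is bounded by $\cosh(k\operatorname{arccosh}x)$ at every $x\ge1$ [20]. After an affine change of variable, this gives

$$|\operatorname{tr}M(-t)^k|\le m\,q^k\omega(t)^k.$$

For any matrix $M$ with eigenvalues $z_j$, the series $\sum_k s^k\operatorname{tr}M^k=\sum_j(1-sz_j)^{-1}$ has radius of convergence $1/\operatorname{spr}(M)$. Thus $\operatorname{spr}(M)=\limsup_k|\operatorname{tr}M^k|^{1/k}$, and the claim follows. ■

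The next lemma is a special case of an inequality of Friedland and Karlin [9].

*Lemma 2:* If $W$ is doubly stochastic and $D=\operatorname{diag}(d_i)$ with all $d_i>0$, then $\log\operatorname{spr}(DW)\ge\frac1m\sum_i\log d_i$.

*Proof:* Let $I_1,I_2,\dots$ be a Markov chain with transition matrix $W$ and uniform initial law. Each $I_t$ is uniform, so Jensen's inequality gives

$$\frac1m\mathbb 1^T(DW)^k\mathbb 1=\mathsf E\Big[\prod_{t=1}^kd_{I_t}\Big]\ge\exp\Big(\frac km\sum_i\log d_i\Big).$$

Taking $k$th roots and letting $k\to\infty$ proves the claim. ■

We now turn to the two-speed network. From here through Section V-A, Assumptions 1 and 3 are in force.

Since $\sum_ip_i\alpha_i\nabla f_i=\rho\alpha\nabla F$, we have $\sum_ip_ix_i^\circ=x^\circ$. The iteration therefore keeps its form if we replace $x_{i,k}$ by $x_{i,k}-x_i^\circ$, replace $v_k$ by $v_k-x^\circ$, and replace $f_i(x)$ by

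$$f_i(x^\circ+x)-f_i(x^\circ)-\nabla f_i(x^\circ)^Tx.$$

In the analysis we may thus assume that

$$f_i(0)=0\quad\text{and}\quad\nabla f_i(0)=0\qquad\text{for all }i.\tag{6}$$

Fix $k$, and write $x_i=x_{i,k-1}$, $v=v_k$ and $\chi_i=\chi_{\{i\in U_k\}}$. A superscript $+$ marks the value one iteration later, and $\mathsf E_k$ denotes expectation given $\mathscr F_{k-1}$. Let

$$e_i=v-\alpha_i\nabla f_i(v)-x_i,\qquad N=\sum_i\gamma_ip_i^2\big(\|e_i\|^2+\alpha_i^2\nu^2\big).$$

We also define

$$\tau=\frac1{2(\rho+1)},\qquad c=\frac{\rho-1}{4(\rho+1)^2},\qquad\Phi=\frac\alpha{16}F,\qquad\psi=\frac{\rho\alpha}{4(\rho+1)}(F_1+F_2).$$

Note that $\frac1{4\rho}\le\tau\le\min\{\frac14,\frac1{2\rho}\}$, and that

$$\psi-4\Phi=\frac{(\rho-1)\alpha}{4(\rho+1)}F_1,\qquad4\rho\Phi-\psi=\frac{\rho(\rho-1)\alpha}{4(\rho+1)}F_2.\tag{7}$$

Both functions in (7) are convex. The functions $\psi$ and $\psi-\Phi$ are convex and $\frac18$-smooth.

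Let $y$ and $z$ be the averages of the $x_i$ over $V_1$ and $V_2$, and set

$$u=c\,(z-y)-\nabla\psi(v),\qquad g=\nabla\Phi(v).$$

The following lemma shows that $u$ acts as a velocity.

*Lemma 3:* There are random vectors $\xi$ and $\zeta$, with conditional means zero and conditional second moments at most $N$, such that

$$v^+=v+u+\xi,\qquad u^+=(1-\tau)u-g-\big(\nabla\psi(v^+)-\nabla\psi(v)\big)+\zeta.\tag{8}$$

*Proof:* We have $x_i^+=x_i+\gamma_ie_i+\eta_i$, where $\eta_i=(\chi_i-\gamma_i)e_i-\alpha_i\chi_i\epsilon_{i,k}$. Given $\mathscr F_{k-1}$, the $\eta_i$ have mean zero and are pairwise uncorrelated, and

$$\mathsf E_k\|\eta_i\|^2\le\gamma_i\big(\|e_i\|^2+\alpha_i^2\nu^2\big).$$

Let $\bar\eta_1$ and $\bar\eta_2$ be their averages over the two groups. Since $v=(\rho y+z)/(\rho+1)$,

$$y^+=y+\frac\tau2(z-y)-\frac\alpha4\nabla F_1(v)+\bar\eta_1,\qquad z^+=z-\frac\tau2(z-y)-\frac{\rho\alpha}4\nabla F_2(v)+\bar\eta_2.$$

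The weighted average of these relations is the first relation in (8), with $\xi=\sum_ip_i\eta_i$. Their difference gives

$$c(z^+-y^+)=(1-\tau)\big(u+\nabla\psi(v)\big)+\frac{c\alpha}4\big(\nabla F_1(v)-\rho\nabla F_2(v)\big)+\zeta,$$

with $\zeta=c(\bar\eta_2-\bar\eta_1)$. Comparing the coefficients of $F_1$ and $F_2$ shows that $\tau\psi-\frac{c\alpha}4(F_1-\rho F_2)=\Phi$. This yields the second relation in (8).

Finally, $c\le1/(\rho+1)$, so the coefficient of $\eta_i$ in each of $\xi$ and $\zeta$ has modulus at most $p_i$. The moment bounds follow. ■

Relation (8) is a momentum method for $\Phi$, with friction $\tau$ and an additional damping term generated by $\psi$. The convexity of $\psi-4\Phi$ is what allows us to treat nonquadratic functions when $F_1\ne F_2$.

## IV. Disagreement Estimate

The noise level $N$ depends on how far the stored iterates are from the values the agents would compute now. We estimate it by splitting each iterate into two parts. Define

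$$T_i(x)=\begin{cases}x-\alpha\nabla f_i(x),&i\in V_1,\\x,&i\in V_2,\end{cases}\qquad t_i=\begin{cases}0,&i\in V_1,\\\alpha_i\nabla f_i(v),&i\in V_2.\end{cases}$$

Each $T_i$ is nonexpansive and fixes the origin.

We write $x_i=\phi_i-b_i$. Initially $\phi_i=x_{i,0}$ and $b_i=0$. When agent $i$ wakes up, $\phi_i$ becomes $T_i(v)$ and $b_i$ becomes $t_i+\alpha_i\epsilon_{i,k}$. Otherwise both are unchanged. With $a_i=T_i(v)-\phi_i$, let

$$Z=\sum_ip_i^2\big(\|a_i\|^2+\|b_i\|^2\big),\qquad Y=\sum_i\gamma_ip_i^2\big(\|a_i\|^2+\|b_i\|^2\big),$$

$$J=\sum_i\gamma_ip_i^2\big(\|t_i\|^2+\alpha_i^2\nu^2\big),\qquad J_0=\frac{\nu^2}{64L^2}\Big(\frac1{m_1}+\frac\rho{m_2}\Big).$$

*Lemma 4:* We have $N\le3Y+3J$ and $J\le\frac{g^Tv}{K\rho}+J_0$. Moreover,

$$\mathsf E_k[Z^+]\le Z-\frac Y2+\frac{24}{K\rho}\big(\|u\|^2+N\big)+J.\tag{9}$$

*Proof:* The first bound follows from $e_i=a_i+b_i-t_i$.

For the second bound, (4) and (6) give $\|\nabla f_i(v)\|^2\le L\nabla f_i(v)^Tv$. Since $\nabla F_1(v)^Tv\ge0$, we also have $g^Tv\ge\frac{\alpha\rho}{16(\rho+1)}\nabla F_2(v)^Tv$. Using $4\alpha L=1$ and (3), we obtain

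$$\sum_i\gamma_ip_i^2\|t_i\|^2\le\frac{\rho^3\alpha^2L}{4(\rho+1)^2m_2}\nabla F_2(v)^Tv\le\frac\rho{m_2}\,g^Tv\le\frac{g^Tv}{K\rho}.$$

Substituting the parameters shows that $\nu^2\sum_i\gamma_ip_i^2\alpha_i^2\le J_0$.

To prove (9), note that $a_i^+=(1-\chi_i)a_i+T_i(v^+)-T_i(v)$. By Young's inequality and the nonexpansiveness of $T_i$,

$$\begin{aligned}\mathsf E_k\|a_i^+\|^2&\le\Big(1+\frac{\gamma_i}2\Big)(1-\gamma_i)\|a_i\|^2+\Big(1+\frac2{\gamma_i}\Big)\mathsf E_k\|v^+-v\|^2\\&\le\Big(1-\frac{\gamma_i}2\Big)\|a_i\|^2+\frac3{\gamma_i}\big(\|u\|^2+N\big),\end{aligned}$$

where the last step uses Lemma 3. Also,

$$\mathsf E_k\|b_i^+\|^2\le(1-\gamma_i)\|b_i\|^2+\gamma_i\big(\|t_i\|^2+\alpha_i^2\nu^2\big).$$

We multiply both relations by $p_i^2$ and sum over $i$. Relation (9) follows, since $\sum_ip_i^2/\gamma_i\le4/m_1+4/m_2\le8/(K\rho)$. ■

## V. Error Estimates

We treat the two-speed network in Section V-A and a synchronous network in Section V-B.

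### A. Estimates for the Two-Speed Network

Define $H=H_1+\frac\tau2H_2$, where

$$H_1=\frac12\|u+g\|^2+\Phi(v),\qquad H_2=u^Tv+\nabla\psi(v)^Tv-\psi(v)+\frac\tau2\|v\|^2.$$

Let $D=\|u\|^2+\|g\|^2+g^Tv$. All three terms of $D$ are nonnegative.

*Lemma 5:* We have

$$\frac{\|v\|^2}{128\rho^2}\le H\le\frac{10\kappa}{\rho^2}D,\qquad\mathsf E_k[H^+]\le H-\frac D{16\rho}+2N.$$

*Proof:* We begin with the bounds on $H$. The function $\psi-\Phi$ is convex and vanishes at 0, so $\nabla\psi(v)^Tv-\psi(v)\ge g^Tv-\Phi(v)$. Since $\Phi\ge0$, it follows that

$$H\ge\frac12\|u+g\|^2+\frac\tau2(u+g)^Tv+\frac{\tau^2}4\|v\|^2\ge\frac{\tau^2}8\|v\|^2\ge\frac{\|v\|^2}{128\rho^2}.$$

For the upper bound, we have $\Phi(v)\le g^Tv$ and $\psi(v)\ge0$. Relation (7) gives $\nabla\psi(v)^Tv\le4\rho\,g^Tv$, and strong convexity gives $\|v\|^2\le64\kappa\,g^Tv$. Together with $\frac\tau2u^Tv\le\frac14\|u\|^2+\frac{\tau^2}4\|v\|^2$ and $\tau\le\frac1{2\rho}$, these yield

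$$H\le\frac54\|u\|^2+\|g\|^2+\Big(2+\frac{8\kappa}{\rho^2}\Big)g^Tv\le\frac{10\kappa}{\rho^2}D.$$

We next estimate $H_1^+$. Let

$$s=v^+-v=u+\xi,\qquad\Delta=\nabla(\psi-\Phi)(v^+)-\nabla(\psi-\Phi)(v),\qquad Q=\Delta^Ts.$$

By (4), $\|\Delta\|^2\le Q/8$. By the convexity of $\psi-4\Phi$, we have $(g^+-g)^Ts\le Q/3$. Hence

$$\Phi(v^+)\le\Phi(v)+(g^+)^Ts\le\Phi(v)+g^Ts+Q/3.\tag{10}$$

From (8), $u^++g^+=(1-\tau)u-\Delta+\zeta$. We expand the square and use

$$-u^T\Delta=-Q+\xi^T\Delta\le-Q+\tfrac12\|\xi\|^2+\tfrac12\|\Delta\|^2,\qquad\tfrac12\|\Delta-\zeta\|^2\le\|\Delta\|^2+\|\zeta\|^2.$$

This gives

$$\frac12\|u^++g^+\|^2\le\frac{(1-\tau)^2}2\|u\|^2+(1-\tau)u^T\zeta-\Big(1-\tau-\frac3{16}\Big)Q+\frac12\|\xi\|^2+\|\zeta\|^2.$$

Since $Q\ge0$ and $1-\tau-\frac3{16}\ge\frac13$, the terms in $Q$ can be dropped after adding (10). Taking expectations and using $\tau\le1/4$, we obtain

$$\mathsf E_k[H_1^+]\le H_1-\frac{7\tau}8\|u\|^2-\frac12\|g\|^2+\frac32N.\tag{11}$$

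To estimate $H_2^+$, let $\Psi(x)=\psi(x)+\frac\tau2\|x\|^2$ and $P=u+\nabla\Psi(v)$. Then $H_2=P^Tv-\Psi(v)$, and (8) gives $P^+=P-g+\zeta+\tau\xi$. By the convexity of $\Psi$,

$$H_2^+-H_2\le(P^+-P)^T(v+s)+u^Ts.$$

Since $\mathsf E_k[(\zeta+\tau\xi)^T\xi]\le2N$, it follows that

$$\mathsf E_k[H_2^+]\le H_2-g^Tv-g^Tu+\|u\|^2+2N.\tag{12}$$

We add $\tau/2$ times (12) to (11), and use $\frac\tau2|g^Tu|\le\frac14\|g\|^2+\frac\tau{16}\|u\|^2$. The result is

$$\mathsf E_k[H^+]\le H-\frac{5\tau}{16}\|u\|^2-\frac14\|g\|^2-\frac\tau2g^Tv+2N\le H-\frac\tau4D+2N.$$

The claim follows from $\tau\ge1/(4\rho)$. ■

Combining Lemmas 4 and 5 gives the accelerated error bound.

*Proposition 1:* Let Assumptions 1 and 3 hold, and let $R=\max_i\|x_{i,0}-x_i^\circ\|$. On the two-speed network, we have for all $k\ge1$,

$$\mathsf E\big[\|v_k-x^\circ\|^2\big]\le256\,\kappa R^2\Big(1-\frac\rho{320\kappa}\Big)^{k-1}+\frac{2\cdot10^4\,\nu^2}{\sigma L}\Big(\frac\rho{m_1}+\frac{\rho^2}{m_2}\Big).$$

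If $\nu=0$, then also $\mathsf E[\|x_{i,k}-x_i^\circ\|^2]=O\big((1-\frac\rho{320\kappa})^k\big)$ for every $i$.

*Proof:* We use the normalization (6). Let $\Lambda=H+20Z$ and $r=\rho/(320\kappa)$. By Lemmas 4 and 5, and since $480/(K\rho)\le1$,

$$\begin{aligned}\mathsf E_k[\Lambda^+]-\Lambda&\le-\Big(\frac1{16}-\frac{480}K\Big)\frac D\rho+3N-10Y+20J\\&\le-\Big(\frac1{16}-\frac{480}K\Big)\frac D\rho-Y+29J\\&\le-\frac D{32\rho}-Y+29J_0.\end{aligned}$$

The last step uses $509/K\le1/32$. Lemma 5 gives $D/(32\rho)\ge rH$. Since $\gamma_i\ge1/(4\rho)$ and $\rho^2\le\kappa$, we also have $Y\ge Z/(4\rho)\ge20rZ$. Therefore the value $\Lambda_k$ of $\Lambda$ at time $k$ satisfies

$$\mathsf E[\Lambda_k]\le(1-r)^{k-1}\Lambda_1+29J_0/r.\tag{13}$$

At time 1, we have $\|v\|\le R$, $\|u\|\le2cR+R/8\le R/4$ and $\|g\|\le R/64$. Thus $D\le R^2/10$. Moreover, $\|a_i\|\le2R$, $b_i=0$ and $\sum_ip_i^2\le1/K$, so $20Z\le R^2$. It follows that $\Lambda_1\le2\kappa R^2/\rho^2$.

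The first claim now follows from (13) and $\|v\|^2\le128\rho^2\Lambda$. For the second claim, $x_i=T_i(v)-a_i-b_i$ gives $\|x_i\|^2\le3(\|v\|^2+\|a_i\|^2+\|b_i\|^2)$. This is at most a fixed multiple of $\Lambda$. ■

When the group sizes are in the ratio $1:\rho$, the method solves the original problem for arbitrary objectives.

*Corollary 1:* Let Assumptions 1 and 3 hold, and let $m\ge2^{18}$. Use the two-speed network with

$$m_1=\big\lceil\max\{2^7\sqrt m,\ m/\sqrt\kappa\}\big\rceil,\qquad m_2=m-m_1,\qquad\rho=m_2/m_1.$$

Then, for $0<\varepsilon\le R^2$, we have $\mathsf E[\|v_k-x^*\|^2]\le\varepsilon+O\big(\nu^2/(m\sigma^2)\big)$ after

$$O\Big(\Big(\sqrt\kappa+\frac\kappa{\sqrt m}\Big)\log\frac{\kappa R^2}\varepsilon\Big)$$

iterations. The expected total number of gradient evaluations is $O\big((m+\kappa)\log(\kappa R^2/\varepsilon)\big)$. All implied constants are absolute.

*Proof:* Let $a$ be the maximum in the definition of $m_1$. Then $a\le m/4$ and $a\le m_1\le2a$, so

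$$1\le\frac m{4a}\le\rho\le\frac ma\le\sqrt\kappa.$$

Condition (3) follows from $m_1^2\ge Km\ge Km_2$. Since $m_2=\rho m_1$, we have $F=\frac1m\sum_if_i$ and $x^\circ=x^*$.

We apply Proposition 1. The iteration count follows from $\kappa/\rho\le4\kappa a/m$. The noise term follows from $\rho/m_1=\rho^2/m_2\le m/a^2\le\kappa/m$. Finally, the expected number of waking agents is $m_1/2\le a$ per iteration, and $\kappa a^2/m=\max\{K\kappa,m\}$. ■

For $m\ge\kappa$ and exact gradients, the method has the iteration count of Nesterov's method. The average agent computes only a logarithmic number of gradients, and each agent stores a single vector. The weights in Corollary 1 are proportional to $1/\alpha_i$, and the expected matrix is in general not doubly stochastic. With the doubly stochastic choice $m_1=m_2$, the rate is the same, but the limit minimizes $\sum_i\gamma_i\alpha_if_i$.

### B. Estimate for a Synchronous Network

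Let $\ell$ be an integer with $2\le\ell\le\sqrt\kappa$. Take two groups of $\ell$ agents, and let $y$ and $z$ be their average iterates. One agent of the second group has stepsize $\beta=\ell^2/(4L)$, and all other agents have stepsize $1/L$.

At every time, the distinguished agent and the agents of the first group form the average $v=(\ell y+z)/(\ell+1)$. The remaining agents form the average $z$. The column sums of this weight matrix are $(\ell+1)\frac1{\ell+1}=1$ in the first group and $\frac1\ell+\frac{\ell-1}\ell=1$ in the second. The matrix is irreducible with a positive diagonal, and $\beta\sigma\le1/4$. We thus have a synchronous design with mismatch $\ell^2/4$.

*Proposition 2:* This design attains speedup $\ell/13$.

*Proof:* Let $f$ be the common objective, normalized so that $x^*=0$ and $f(0)=0$. Put $\theta=1/\ell$, $g=\nabla f(v)$ and $b=\nabla f(z)/L$. Then

$$y^+=v-g/L,\qquad z^+=w-\theta\beta g,\qquad\text{where }w=(1-\theta)(z-b)+\theta v.$$

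By (4), we have $\|y^+\|\le\|v\|$ and $\|z-b\|^2\le\|z\|^2-\|b\|^2$. Hence

$$\|w\|^2\le(1-\theta)\big(\|z\|^2-\|b\|^2\big)+\theta\|v\|^2.\tag{14}$$

Since $\theta(z-v)=v-y$, convexity and Young's inequality give

$$\begin{aligned}-\theta\beta g^Tw&=-\theta\beta g^Tv+(1-\theta)\beta g^T(y-v)+(1-\theta)\theta\beta g^Tb\\&\le-\theta\beta g^Tv+(1-\theta)\beta\big(f(y)-f(v)\big)+\frac{1-\theta}2\|b\|^2+\frac{\theta^2\beta^2}2\|g\|^2.\end{aligned}$$

Writing $B=\beta g^Tv$, we conclude that

$$\frac12\|z^+\|^2\le\frac{1-\theta}2\|z\|^2+\frac\theta2\|v\|^2-\theta B+(1-\theta)\beta\big(f(y)-f(v)\big)+\theta^2\beta^2\|g\|^2.$$

Let $\Omega=(1-\theta)\beta f(y)+\frac12\|y\|^2+\frac12\|z\|^2$. We have $f(y^+)\le f(v)-\|g\|^2/(2L)$ and $\theta^2\beta=1/(4L)\le(1-\theta)/(2L)$. We also have the identity

$$(1+\theta)\|v\|^2=\|y\|^2+\theta\|z\|^2-\frac\theta{1+\theta}\|y-z\|^2.$$

Combining these relations gives

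$$\Omega^+\le\Omega-\theta\Big(B+\frac13\|y-z\|^2\Big).\tag{15}$$

Next, $\beta f(v)\le B$, $\beta\sigma\|v\|^2\le B$, and $\theta^2\beta^2\|g\|^2\le B/4$ by (4). From (14) and $\|z-v\|\le\|y-z\|$, we get $\|w\|^2\le2\|v\|^2+2\|y-z\|^2$. Since $\frac12\|z^+\|^2\le\|w\|^2+\theta^2\beta^2\|g\|^2$ and $\beta\sigma\le1/4$,

$$\Omega^+\le\frac54B+\frac52\|v\|^2+2\|y-z\|^2\le\frac3{\beta\sigma}\Big(B+\frac13\|y-z\|^2\Big).$$

With (15), this yields $\big(1+\frac\ell{12\kappa}\big)\Omega^+\le\Omega$. Each $\|x_i^+\|^2$ is at most a fixed multiple of $\Omega$. The claim follows because $\kappa\log(1+\frac\ell{12\kappa})\ge\ell/13$. ■

## VI. The Optimal Speedup

We now show that the two constructions are optimal in their classes.

*Theorem 1:* Let $\kappa\ge16$ and $\rho\ge1$. For each class below, let $S^*$ be the supremum of the speedups attained by its designs with mismatch at most $\rho$.

(a) For all designs, and also for symmetric designs,
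$$\tfrac1{320}\min\{\rho,\sqrt\kappa\}\le S^*\le12\min\{\rho,\sqrt\kappa\}.$$

(b) For synchronous designs,
$$\tfrac1{20}\min\{\sqrt\rho,\sqrt\kappa\}\le S^*\le21\min\{\sqrt\rho,\sqrt\kappa\}.$$

(c) For synchronous symmetric designs, $2\le S^*\le89$.

*Proof:* We first prove the lower bounds. For (a), apply Proposition 1 with $m_1=m_2$ and with $\min\{\rho,\sqrt\kappa\}$ in place of $\rho$. For (b), apply Proposition 2 with

$$\ell=\big\lfloor\min\{2\sqrt\rho,\sqrt\kappa\}\big\rfloor\ge\tfrac23\min\{\sqrt\rho,\sqrt\kappa\}.$$

For (c), take $W_k=\frac1m\mathbb 1\mathbb 1^T$ and $\alpha_i=1/L$. This is gradient descent, which contracts distances by the factor $1-1/\kappa$.

For the upper bounds, let a design with mismatch at most $\rho$ attain speedup $S$. Take $n=1$ and $f_i(x)=\lambda x^2/2$ with $\lambda\in[\sigma,L]$. Let $A=\operatorname{diag}(\alpha_i)$ and $\hat W=\mathsf E[\operatorname{diag}(\chi_{\{i\in U_k\}})W_k]$. The matrix $\hat W$ is nonnegative with row sums $\gamma_i$, and $\hat W\le\bar W$ entrywise. By (1), the vector of expected iterates is multiplied at each step by

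$$M(\lambda)=\bar W-\lambda A\hat W.$$

By (2) and Jensen's inequality, $\operatorname{spr}(M(\lambda))\le q$ on $[\sigma,L]$, where $q=e^{-S/(2\kappa)}<1$. Lemma 1 then gives

$$\operatorname{spr}(\bar W+tA\hat W)\le q\,\omega(t)\qquad\text{for all }t\ge0.\tag{16}$$

*Part (a).* At $t=0$, relation (16) reads $1\le q\,\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$. Therefore

$$S\le\frac{4\kappa}{\sqrt\kappa-1}\le6\sqrt\kappa.\tag{17}$$

Dividing (16) by $t$ and letting $t\to\infty$ gives $\operatorname{spr}(A\hat W)\le4/(L-\sigma)$. The spectral radius of a nonnegative matrix is at least its smallest row sum, so $\min_i\gamma_i\alpha_i\le4/(L-\sigma)$. Hence

$$\max_i\gamma_i\alpha_i\le\frac{4\rho}{L-\sigma}.\tag{18}$$

The matrix $M(\sigma)$ is nonnegative with row sums $1-\sigma\gamma_i\alpha_i$, so $q\ge1-\sigma\max_i\gamma_i\alpha_i$. We also have

$$-\log(1-x)\le(2\log2)\,x\qquad\text{for }0\le x\le1/2.\tag{19}$$

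Thus $S\le16\log2\cdot\rho\kappa/(\kappa-1)\le12\rho$. Together with (17), this proves (a).

*Part (b).* For a synchronous design, $\hat W=\bar W$ and $M(\lambda)=(I-\lambda A)\bar W$. Let $\bar\alpha=\frac1m\sum_i\alpha_i$. Lemma 2 applied to $M(\sigma)$, together with (19), gives

$$S\le4\log2\cdot L\bar\alpha.\tag{20}$$

Now let $t=1/\max_i\alpha_i$, so that $t>2\sigma$. We use, in order, the inequality $\log(1+x)\ge x\log2$ on $[0,1]$, Lemma 2 with (16), and the inequality $\cosh x\ge1+x^2/2$ in (5). This gives

$$t\bar\alpha\log2\le\frac1m\sum_i\log(1+t\alpha_i)\le\log\omega(t)\le2\sqrt{\frac{\sigma+t}{L-\sigma}}\le\sqrt{\frac{6t}{L-\sigma}}.$$

By (18), $1/t\le4\rho/(L-\sigma)$. Hence $\bar\alpha\log2\le\sqrt{24\rho}/(L-\sigma)$, and (20) gives $S\le21\sqrt\rho$. Together with (17), this proves (b).

*Part (c).* Suppose in addition that $\bar W$ is symmetric. For $z=\pm3$, consider the symmetric matrix

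$$G_z=A^{1/2}\bar W(zI-\bar W)^{-1}A^{1/2}.$$

Let $s>0$ be an eigenvalue of $G_z$. Then $s$ is also an eigenvalue of $A\bar W(zI-\bar W)^{-1}$, so the matrix

$$zI-(\bar W+s^{-1}A\bar W)=\big(I-s^{-1}A\bar W(zI-\bar W)^{-1}\big)(zI-\bar W)$$

is singular. By (16), $\omega(1/s)\ge3$. Since $\cosh\log3=5/3$, relation (5) gives $1/s\ge(L-4\sigma)/3\ge L/4$.

Thus $G_z\preceq(4/L)I$ for both values of $z$, where $\preceq$ is the semidefinite order. Adding the two inequalities, we obtain

$$\frac8LI\succeq G_3+G_{-3}=2A^{1/2}\bar W^2(9I-\bar W^2)^{-1}A^{1/2}\succeq\frac1{4m}A^{1/2}\mathbb 1\mathbb 1^TA^{1/2}.$$

The last step holds because $2\bar W^2(9I-\bar W^2)^{-1}$ is positive semidefinite and has eigenvector $\mathbb 1$ with eigenvalue $1/4$. The matrix on the right has largest eigenvalue $\bar\alpha/4$. Hence $\bar\alpha\le32/L$, and (20) gives $S\le128\log2<89$. ■

The upper bounds hold for every number of agents and every graph, and they allow arbitrary dependence among the links that are active at a given time. The upper bound in (a) does not use double stochasticity. It therefore also shows that the rate in Corollary 1 is optimal for its mismatch.

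Taking $\rho=1$ shows that the rule $\alpha_i\propto1/\gamma_i$, which removes the term proportional to $\rho-1$ from the bound of [21], also limits the speedup to 12. Nesterov's rate requires a mismatch of order $\sqrt\kappa$ with random activations, and of order $\kappa$ without them.

## VII. Conclusion

We have determined, up to absolute constants, how much unequal constant stepsizes can speed up the consensus-based gradient method. With random activations, the best speedup is proportional to the mismatch until it reaches Nesterov's rate. Synchronous networks obtain only the square root of the mismatch, and synchronous symmetric networks obtain only a constant factor.

The results concern smooth unconstrained problems, and we have not optimized the constants. The two-speed network has order $\rho^2$ agents or more. It requires a complete graph or, equivalently, a shared register holding the weighted average. We do not determine the best speedup on a prescribed sparse graph, or in the presence of projections.

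## References

[1] Z. Allen-Zhu, *Katyusha: The first direct acceleration of stochastic gradient methods*, Journal of Machine Learning Research **18** (2018).

[2] Z. Allen-Zhu and L. Orecchia, *Linear coupling: An ultimate unification of gradient and mirror descent*, Innovations in Theoretical Computer Science, 2017.

[3] J.M. Altschuler and P.A. Parrilo, *Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule*, Journal of the ACM **72** (2025).

[4] F. Alvarez, H. Attouch, J. Bolte, and P. Redont, *A second-order gradient-like dissipative dynamical system with Hessian-driven damping*, Journal de Mathématiques Pures et Appliquées **81** (2002).

[5] Y. Arjevani, S. Shalev-Shwartz, and O. Shamir, *On lower and upper bounds in smooth and strongly convex optimization*, Journal of Machine Learning Research **17** (2016).

[6] S. Bubeck, Y.T. Lee, and M. Singh, *A geometric alternative to Nesterov's accelerated gradient descent*, arXiv:1506.08187, 2015.

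[7] Z. Chen, Z. Wang, and Y. Wang, *Accelerating optimization and machine learning through decentralization*, arXiv:2604.19518, 2026.

[8] A. Defazio, T. Caetano, and J. Domke, *Finito: A faster, permutable incremental gradient method for big data problems*, International Conference on Machine Learning, 2014.

[9] S. Friedland and S. Karlin, *Some inequalities for the spectral radius of non-negative matrices and applications*, Duke Mathematical Journal **42** (1975).

[10] Y. Jeong and Y. Hong, *Silver rate is sharp for gradient descent*, arXiv:2611.30100, 2026.

[11] S. Lee and A. Nedić, *Asynchronous gossip-based random projection algorithms over networks*, arXiv:1304.1757, 2013.

[12] K. Liu and Y. Ye, *Silver rate is (almost) optimal for gradient descent: The strongly convex case*, arXiv:2609.26873, 2026.

[13] J. Mairal, *Optimization with first-order surrogate functions*, International Conference on Machine Learning, 2013.

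[14] K. Mishchenko, F. Iutzeler, and J. Malick, *A distributed flexible delay-tolerant proximal gradient algorithm*, SIAM Journal on Optimization **30** (2020).

[15] I. Mitliagkas, C. Zhang, S. Hadjis, and C. Ré, *Asynchrony begets momentum, with an application to deep learning*, Allerton Conference on Communication, Control, and Computing, 2016.

[16] A. Nedić, *Asynchronous broadcast-based convex optimization over a network*, IEEE Transactions on Automatic Control **56** (2011).

[17] A. Nedić, A. Olshevsky, W. Shi, and C.A. Uribe, *Geometrically convergent distributed optimization with uncoordinated step-sizes*, arXiv:1609.05877, 2016.

[18] Y. Nesterov, *Introductory lectures on convex optimization: A basic course*, Kluwer, 2004.

[19] X. Qian, A. Sailanbayev, K. Mishchenko, and P. Richtárik, *MISO is making a comeback with better proofs and rates*, arXiv:1906.01474, 2019.

[20] T.J. Rivlin, *Chebyshev polynomials*, 2nd ed., Wiley, 1990.

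[21] B. Touri, A. Nedić, and S. Sundhar Ram, *Asynchronous stochastic convex optimization over random networks: Error bounds*, Information Theory and Applications Workshop, 2010.
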